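# UADE: A Universal Attention Density Estimator and the Exact Exponential Price of Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density changes over time in an arbitrary way, and only $n$ data points are observed at each time stamp. We determine how much is lost by not knowing the dynamics. We construct the universal attention density estimator (UADE). For every sequence of bounded, mildly regular densities, its long-run error exceeds that of the best sliding window rule, linear or not, by at most $2^{-n+o(n)}$. For every stationary evolution, it comes equally close to the Bayes filter that knows the law of the evolution. This holds although that law is not identifiable. We also prove that no estimator improves on $2^{-n+o(n)}$. The results cover integrated squared error and test log-likelihood in every dimension, and they come with a finite-time bound.

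## 1 Introduction

This paper studies the tracking of a time-varying density from a long stream of small batches. A typical source of such data is an electron microscope video of growing nanoparticles, with many frames and few particles in each [1], [2]. One frame gives a poor estimate of the size distribution, and there is no trusted model for how that distribution evolves.

A common remedy is to pool recent batches in a sliding window [3]. Wang, Ding and Shahrampour [1] chose the weights and bandwidths of a windowed kernel estimator by minimizing an upper bound on its error, and called the result TAKDE. They closed by asking whether weights learned through attention would do better, and by proposing a multivariate extension. Later work gave exact optimal weights for Gaussian densities [4] and minimax rates under a prescribed drift bound [5]. These guarantees hold within a family of linear estimators, or for the worst sequence in a drift class.

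A second line of work specifies the dynamics and runs a filter, for example a Kalman filter on spline coefficients [2] or a dependent Dirichlet process [6]. When the model is right, the Bayes filter is the best possible tracker. We ask whether its accuracy can be attained without the model.

Universal denoising and filtering [7]–[9] achieve this for a signal observed through an invertible channel. The channel from a density to $n$ samples is not invertible. The risk of a tracking rule depends on the joint law of the batch and a further test point, whereas the stream only reveals the law of $n$ points. Robbins met this obstruction in the binomial case [10], and for binary observations it is well studied. Agreement of two symmetric laws on $n$ bits forces near agreement on a few more [11], [12]. Chen and Lei give an almost unbiased binomial risk estimate [13], and Li and Yang find the exponential rate of the empirical Bayes regret [14]. These results do not cover an infinite-dimensional, evolving unknown.

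In this paper, we settle the question for densities. For any fixed window length, the minimax average regret over $T$ time stamps against *all* sliding window rules satisfies

$$
2^{-o(n)}\big(2^{-n}+T^{-1}\big)\ \le\ \text{minimax regret}\ \le\ 2^{o(n)}\big(2^{-n}+T^{-\gamma}\big).
$$

The exponent $\gamma>0$ depends on neither $n$ nor the window length. The base $2$ depends on neither the smoothness nor the dimension. As a consequence, a single estimator comes within $2^{-n+o(n)}$ of the Bayes filter for every stationary evolution. Windowed kernel estimators with preset weights and bandwidths can miss the Bayes filter by order $1/n$.

Section 2 formulates the problem. Section 3 builds UADE and proves its guarantees. Section 4 gives the lower bound and the comparison with linear estimators. Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Losses and Histograms: A Brief Overview

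Let $\mathcal X=[0,1]^d$. The loss of a density estimate $h$ is one of

$$
\ell(h,p)=\int(h-p)^2\quad\text{(ISE)},\qquad \ell(h,p)=\int p\log\frac ph\quad\text{(KL)}.
$$

Minimizing the KL loss is the same as maximizing the expected test log-likelihood. Every statement below holds for both losses unless one is named.

If $p$ is a random, uniformly bounded density with mean $\bar p$, direct expansion gives

$$
\mathbb E\,\ell(h,p)-\mathbb E\,\ell(\bar p,p)=\ell(h,\bar p).\tag{1}
$$

Also $\ell(h,p)\ge\frac12\|h-p\|_1^2$, by the Cauchy–Schwarz or Pinsker inequality. Hence

$$
\ell(h,p)+\ell(h,p')\ge\tfrac14\|p-p'\|_1^2.\tag{2}
$$

Partition $\mathcal X$ into $2^j$ equal cells by $j$ rounds of halving, cycling through the axes from the first. Let $H_j$ be the operator that averages over these cells. Its kernel $H_j(x,y)$ is $2^j$ when $x$ and $y$ share a cell, and $0$ otherwise.

### 2.2 Problem Formulation

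At time $t$ we observe a batch $\mathbf x^{(t)}$ of $n\ge1$ independent points with density $p_t$. Given the densities, the batches are independent.

**Assumption 1.** For constants $0<s\le1/d$, $L\ge2\pi$ and $B\ge2$, every $p_t$ belongs to the class $\mathcal F$ of densities satisfying

$$
p\le B,\qquad \|p-H_jp\|_1\le L2^{-sj}\quad\text{for all }j\ge0.
$$

Every Hölder ball lies in such a class, and jumps are allowed. Lipschitz densities have $s=1/d$. Nothing is assumed about how $p_t$ relates to $p_{t+1}$.

Fix a window length $w$ and write $Z_t=(\mathbf x^{(t-w+1)},\dots,\mathbf x^{(t)})\in\mathcal X^{nw}$. We start the stream at time $2-w$, so that $Z_1$ is defined. A *window rule* is any measurable map $g$ from windows to densities on $\mathcal X$. TAKDE with hard cap $w$ is a window rule once its output is projected or renormalized on $\mathcal X$, which does not increase its loss. So is any neural density estimator with a context of $w$ batches.

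The regret of estimates $\hat h_t$, each computed from the batches up to time $t$, is

$$
\operatorname{Reg}_T=\sup_{(p_t)\subset\mathcal F}\ \sup_g\ \frac1T\sum_{t=1}^T\mathbb E\big[\ell(\hat h_t,p_t)-\ell(g(Z_t),p_t)\big].
$$

The competing rule may thus be designed with knowledge of the whole sequence $(p_t)$.

**Problem 1.** How small can the regret be made?

**Problem 2.** Can one estimator match the Bayes filter for all stationary dynamics?

**Problem 3.** How much is gained over a window with preset weights and bandwidths?

## 3 Algorithm Design

We first reduce tracking to estimating the joint density of a window and one test point. We then construct such an estimate, for histograms in Section 3.2 and for general densities in Section 3.3.

### 3.1 Regret Upper Bound

Let $P_t(z)$ be the density of $Z_t$, and put $P_t^+(z,y)=P_t(z)p_t(y)$. Suppose that from $Z_t$ we compute a bounded, possibly signed estimate $v_t(z,y)$ of $P_t^+$. We call $v_t$ the *value* and $a_t(z)=\int v_t(z,y)\,dy$ the *score*.

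For the ISE loss, set $\Phi(u)=u^2/2$ and $I=[0,B]$. For the KL loss, set $\Phi(u)=e^u$ and $I=[-n,\log B]$. In both cases $0\le\Phi'\le B$ on $I$, and the length $R$ of $I$ is at most $n+B$.

Start from $u_1=\dots=u_w=0$ and, separately at each point $(z,y)$, iterate

$$
G_t=a_t\Phi'(u_t)-v_t,\qquad
S_t=\sum_{\substack{1\le t'\le t\\ t'\equiv t\ (\mathrm{mod}\ w)}}G_{t'}^2,\qquad
u_{t+w}=\operatorname{clip}_I\Big(u_t-\frac{R\,G_t}{\sqrt{2S_t}}\Big).\tag{3}
$$

No move is made when $S_t=0$. For the ISE loss, $\hat h_t$ is the $L^2$ projection of $u_t(Z_t,\cdot)$ onto the set of densities. For the KL loss, it is the density proportional to $\exp u_t(Z_t,\cdot)$.

The step size is that of AdaGrad [15]. Splitting time into residue classes and learning from estimated losses follow [7], [8]. The sum $\sum_t(a_t\Phi'(u)-v_t)$ vanishes at $\Phi'(u)=\sum_tv_t/\sum_ta_t$. This ratio has the form of linear attention with query $z$ and keys $Z_t$, which explains the name of the estimator.

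**Theorem 1.** Suppose that for every sequence in $\mathcal F$,

$$
\max_{t\le T}\|\mathbb Ev_t-P_t^+\|_1\le\mathrm{Bias},\qquad
\mathbb E\iint\Big(\frac1T\sum_{t=1}^Tv_t^2\Big)^{1/2}dy\,dz\le\mathrm{Size}.
$$

Then, with $C_n=2(B+1)(n+B)$, recursion (3) satisfies

$$
\operatorname{Reg}_T\le C_n\Big(\mathrm{Bias}+\sqrt{2w/T}\ \mathrm{Size}\Big)+e^{-n}.\tag{4}
$$

*Proof.* Fix the sequence. By (1), the best window rule is

$$
g^*(z)=\frac{\sum_tP_t(z)p_t}{\sum_tP_t(z)},
$$

taken to be uniform where the denominator vanishes. In particular $g^*\le B$. Put $u^*=g^*$ for the ISE loss and $u^*=\max(\log g^*,-n)$ for the KL loss. Then $u^*$ takes values in $I$.

Let $\psi(u,p)=\int(\Phi(u)-up)$ and

$$
\Delta_t=\psi(u_t(Z_t,\cdot),p_t)-\psi(u^*(Z_t,\cdot),p_t).
$$

The ISE of $\hat h_t$ exceeds that of $g^*(Z_t)$ by at most $2\Delta_t$, since projection does not increase the distance to $p_t$. The KL excess is at most $\Delta_t+e^{-n}$. This follows from $\log\int e^u\le\int e^u-1$, $\int e^{u^*}\le1+e^{-n}$ and $u^*\ge\log g^*$.

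The function $u_t$ depends only on batches up to time $t-w$, so it is independent of $Z_t$. Convexity of $\Phi$ and the bound $\|\mathbb Ea_t-P_t\|_1\le\mathrm{Bias}$ give

$$
\mathbb E\Delta_t\le\mathbb E\iint\big(P_t\Phi'(u_t)-P_t^+\big)(u_t-u^*)
\le\mathbb E\iint G_t(u_t-u^*)+R(B+1)\,\mathrm{Bias}.\tag{5}
$$

Now fix $(z,y)$. Steps with $S_t=0$ contribute nothing. For the others, put $\eta_t=R/\sqrt{2S_t}$. Clipping does not increase the distance to $u^*$, so

$$
G_t(u_t-u^*)\le\frac{(u_t-u^*)^2-(u_{t+w}-u^*)^2}{2\eta_t}+\frac{\eta_tG_t^2}2.
$$

Sum over one residue class, and let $S$ be its final value of $S_t$. The step sizes are nonincreasing and $\sum G_t^2/\sqrt{S_t}\le2\sqrt S$, so the sum is at most $R\sqrt{2S}$. Adding the $w$ classes gives

$$
\sum_tG_t(u_t-u^*)\le R\sqrt{2w}\,\Big(\sum_tG_t^2\Big)^{1/2}.
$$

By Minkowski's inequality,

$$
\iint\Big(\sum_tG_t^2\Big)^{1/2}\le(B+1)\iint\Big(\sum_tv_t^2\Big)^{1/2}.
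$$

Averaging (5) over $t$ now proves (4). ∎

The size term in (4) vanishes on a long stream, so the bias determines the long-run regret. The difficulty is that $P_t^+$ involves $n+1$ draws from $p_t$, while the window contains $n$.

### 3.2 Sample Generator

We first generate the missing draw on $k\ge2$ cells, using signed weights. Let $\Theta$ be the probability simplex in $\mathbb R^k$. Let $A_r$ be the set of count vectors with total $r$, and let $b_\alpha(\theta)$ be the multinomial probability of $\alpha\in A_r$. Put

$$
\Lambda=\sqrt{2n+3}\ |A_{2n+2}|=\sqrt{2n+3}\,\binom{2n+k+1}{k-1}.
$$

Let $\mathcal P_l$ be the space of polynomials of degree at most $l$ on $\Theta$. It has the basis $\{b_\alpha:\alpha\in A_l\}$. Let $\nu$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. For $\alpha\in A_r$, define the numbers $W(\alpha\mid\beta)$ by requiring that

$$
\sum_{\beta\in A_{r-1}}W(\alpha\mid\beta)\,b_\beta
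$$

be the orthogonal projection of $b_\alpha$ onto $\mathcal P_{r-1}$ in $L^2(\nu)$.

**Lemma 2.** For $1\le r\le n+1$, all $\beta\in A_{r-1}$ and all $\theta\in\Theta$,

$$
\sum_{\alpha\in A_r}|W(\alpha\mid\beta)|\le\Lambda,\qquad
\sum_{\alpha\in A_r}\Big|b_\alpha(\theta)-\sum_{\beta'\in A_{r-1}}W(\alpha\mid\beta')b_{\beta'}(\theta)\Big|\le\Lambda2^{-r}.
$$

*Proof.* The law $\nu$ is that of $(\xi_1^2,\dots,\xi_k^2)$ for $\xi$ uniform on the unit sphere. In a finite-dimensional rotation-invariant space $E$ of continuous functions on the sphere, the squares of an orthonormal basis sum to the constant $\dim E$. Hence $\sup f^2\le\dim E\cdot\|f\|_2^2$ on $E$. Homogeneous polynomials of degree $l$ form such a space, of dimension $|A_l|$.

Every $f\in\mathcal P_r$ is a homogeneous polynomial of degree $2r$ in $\xi$. Every $b_\beta$ with $\beta\in A_l$ is the square of one of degree $l$. Therefore

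$$
\sup_\Theta f^2\le|A_{2r}|\,\|f\|_{L^2(\nu)}^2,\qquad
\mu(\beta):=\int b_\beta\,d\nu\ge\frac{\sup b_\beta}{|A_l|}\ge\frac1{|A_l|^2}.\tag{6}
$$

The last step is trivial for $l=0$. Otherwise it holds because $\beta$ is a most likely count vector under $\theta=\beta/l$.

Define the bijection $\mathcal B_r:L^2(A_r,\mu)\to\mathcal P_r\subset L^2(\nu)$ by $\mathcal B_rg=\sum_\alpha g(\alpha)b_\alpha$. Then $\mathcal B_r\mathcal B_r^*$ is a Bernstein–Durrmeyer operator. Its diagonalization is classical (see [16]), and we repeat the argument.

The adjoint $\mathcal B_r^*f(\alpha)$ is the mean of $f$ under the Dirichlet$(\alpha+\frac12)$ law. Write $x^{\overline l}$ and $x^{\underline l}$ for rising and falling factorials. For a monomial $\theta^\eta$ of degree $l\le r$,

$$
(\mathcal B_r^*\theta^\eta)(\alpha)=\frac{\prod_i(\alpha_i+\frac12)^{\overline{\eta_i}}}{(r+k/2)^{\overline l}},\qquad
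\mathcal B_r\Big(\prod_i\alpha_i^{\underline{\eta_i}}\Big)=r^{\underline l}\,\theta^\eta.
$$

The two products differ by a polynomial in $\alpha$ of degree less than $l$. So $\mathcal B_r\mathcal B_r^*-\lambda_{r,l}$ maps $\mathcal P_l$ into $\mathcal P_{l-1}$, where

$$
\lambda_{r,l}=r^{\underline l}\big/(r+k/2)^{\overline l}.
$$

Being self-adjoint, $\mathcal B_r\mathcal B_r^*$ acts as $\lambda_{r,l}$ on $\mathcal P_l\ominus\mathcal P_{l-1}$. If $f_l$ is the component of $f\in\mathcal P_r$ in that space, then

$$
\|\mathcal B_r^{-1}f\|^2=\sum_{l=0}^r\frac{\|f_l\|^2}{\lambda_{r,l}}.\tag{7}
$$

Take any $g:A_r\to[-1,1]$ and let $f=\mathcal B_rg$, so that (7) is at most $1$. Since $k\ge2$,

$$
\|f_r\|^2\le\lambda_{r,r}\le\binom{2r}r^{-1}\le(2r+1)4^{-r}.
$$

By (6), $\sup|f_r|\le\Lambda2^{-r}$. Maximizing over $g$ at a fixed $\theta$ gives the second claim.

Next let $h(\beta)=\sum_\alpha g(\alpha)W(\alpha\mid\beta)$, so that $\mathcal B_{r-1}h=f-f_r$. For $l<r$ we have $\lambda_{r,l}/\lambda_{r-1,l}\le r/(r-l)\le r$. Applying (7) with $r-1$ and with $r$ gives $\|h\|^2\le r$. By (6),

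$$
|h(\beta)|\le\sqrt r\,|A_{r-1}|\le\Lambda.
$$

Maximizing over $g$ gives the first claim. ∎

### 3.3 Value Generator

Lemma 2 is useful when $k=o(n)$, but a histogram with so few cells has polynomially large error. We therefore keep the residual and expand the product density around the histogram. Each histogram factor will contribute $\frac12$ to the bias, and each residual factor its small $L^1$ norm.

Set $J=\lceil\frac12\log_2(n+1)\rceil$ and $k=2^J$, so that $\log\Lambda=O(\sqrt n\log(n+1))$. Define the levels $\mathbb J=\{0\}\cup\{J,J+1,\dots\}$ and the operators

$$
D_0=H_J,\qquad D_j=H_{j+1}-H_j\quad(j\ge J).
$$

For $p\in\mathcal F$ we have $p=\sum_{j\in\mathbb J}D_jp$ in $L^1$. Since $D_jp=H_{j+1}(p-H_jp)$ for $j\ge J$,

$$
\|D_jp\|_1\le c_j,\qquad\text{where }c_0=1\text{ and }c_j=L2^{-sj}\text{ for }j\ge J.
$$

Also $\int D_j(x,y)^2dy=2^j$ for $j\ge J$.

For $\alpha\in A_r$, let $U_\alpha$ be the uniform density on the set of $r$-tuples whose counts in the $k$ cells equal $\alpha$. For $r=0$ it is the constant $1$. These sets partition $\mathcal X^r$. If $\theta$ lists the cell probabilities of $p$, then

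$$
\sum_{\alpha\in A_r}b_\alpha(\theta)U_\alpha=(H_Jp)^{\otimes r}.\tag{8}
$$

The argument $(z,y)$ has $m=nw+1$ *slots*: $n$ for each earlier batch in the window, and $n+1$ for the current batch. A multi-index $\mathbf j\in\mathbb J^m$ assigns a level to each slot. Call a slot *coarse* if its level is $0$, and *fine* otherwise. Define $v_{t,\mathbf j}$ as a product with one factor per batch, formed as follows.

1. Pair the batch's fine slots, in order, with its first data points. A slot of level $j$ paired with the point $x$ contributes $D_j(x,\cdot)$.
2. Let $\beta$ be the count vector of the unused points. On the coarse slots, an earlier batch contributes $U_\beta$. The current batch has one more coarse slot than unused points, and contributes $\sum_\alpha W(\alpha\mid\beta)U_\alpha$.

If all $n+1$ slots of the current batch are fine, set $v_{t,\mathbf j}=0$. Finally, for a resolution $Q\ge0$, put

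$$
v_t=\sum_{|\mathbf j|\le Q}v_{t,\mathbf j},\qquad|\mathbf j|=j_1+\dots+j_m.\tag{9}
$$

This truncation is Smolyak's sparse grid [17].

**Lemma 3.** Let $0<\tau<s$ and $\Gamma=\big(1+L\sum_{j\ge J}2^{-\tau j}\big)^m$. Under Assumption 1, the values (9) satisfy the hypotheses of Theorem 1 for every $T$, with

$$
\mathrm{Bias}=\Lambda\big(\tfrac12+Lk^{-s}\big)^{n+1}+\Lambda\Gamma\,2^{-(s-\tau)Q},\qquad
\mathrm{Size}=\Lambda^{w/2+1}\,\Gamma\,2^{(1/2+\tau)Q}.
$$

*Proof.* The factors of $v_{t,\mathbf j}$ use disjoint data points, so its mean factorizes. A fine slot of level $j$ gives $D_jp$, where $p$ is the density of its batch. By (8), the $r$ coarse slots of an earlier batch give $(H_Jp)^{\otimes r}$. By (8) and Lemma 2, the $r$ coarse slots of the current batch give a function $q_r$ with

$$
\|q_r\|_1\le\Lambda,\qquad\|q_r-(H_Jp_t)^{\otimes r}\|_1\le\Lambda2^{-r}.
$$

Both bounds also hold for $r=0$, with $q_0=0$. In particular $\|\mathbb Ev_{t,\mathbf j}\|_1\le\Lambda\prod_ic_{j_i}$, which is summable over $\mathbb J^m$.

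First sum over all of $\mathbb J^m$. Each earlier batch then gives its exact product density, which has norm $1$. The current batch gives

$$
\sum_{C\subset\{1,\dots,n+1\}}q_{|C|}\otimes(p_t-H_Jp_t)^{\otimes(n+1-|C|)},
$$

with $q_{|C|}$ placed on the slots in $C$. Replacing each $q_r$ by $(H_Jp_t)^{\otimes r}$ turns this into $p_t^{\otimes(n+1)}$. So the full sum differs from $P_t^+$ in $L^1$ by at most

$$
\sum_{r=0}^{n+1}\binom{n+1}r\Lambda2^{-r}(Lk^{-s})^{n+1-r}=\Lambda\big(\tfrac12+Lk^{-s}\big)^{n+1}.
$$

The terms omitted from (9) have total norm at most

$$
\Lambda\sum_{\mathbf j\in\mathbb J^m}2^{(s-\tau)(|\mathbf j|-Q)}\prod_ic_{j_i}=\Lambda\Gamma\,2^{-(s-\tau)Q}.
$$

This proves the bias bound.

For the size, let $\omega_{\mathbf j}$ be the following positive probability density. It is uniform in every fine slot, and has the factor $|A_r|^{-1}\sum_{\alpha\in A_r}U_\alpha$ on the $r$ coarse slots of each batch.

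In $\iint v_{t,\mathbf j}^2/\omega_{\mathbf j}$, a fine slot of level $j$ contributes $2^j$. The coarse slots of an earlier batch contribute $|A_r|\le\Lambda$. Those of the current batch contribute $|A_r|\sum_\alpha W(\alpha\mid\beta)^2\le\Lambda^3$. The integral is therefore at most $2^{|\mathbf j|}\Lambda^{w+2}$.

The triangle and Cauchy–Schwarz inequalities give

$$
\iint\Big(\frac1T\sum_tv_t^2\Big)^{1/2}
\le\sum_{|\mathbf j|\le Q}\Big(\frac1T\sum_t\iint\frac{v_{t,\mathbf j}^2}{\omega_{\mathbf j}}\Big)^{1/2}
\le\#\{\mathbf j:|\mathbf j|\le Q\}\ 2^{Q/2}\Lambda^{w/2+1}.
$$

The number of multi-indices is at most $\sum_{\mathbf j}2^{\tau(Q-|\mathbf j|)}\le2^{\tau Q}\Gamma$. ∎

### 3.4 The Final Algorithm

> **Algorithm 1: Universal Attention Density Estimator (UADE)**
>
> **Input:** loss, bound $B$, window length $w$, resolution $Q$.
>
> **For** $t=1,2,\dots$
> 1. Receive $\mathbf x^{(t)}$ and form the window $Z_t$.
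> 2. **Output** the density $\hat h_t$ obtained from $u_t(Z_t,\cdot)$.
> 3. **Value generator:** compute $v_t$ by (9), and its score $a_t$.
> 4. **Update:** compute $u_{t+w}$ by (3).

Define

$$
\delta_n=C_n\Lambda\big(\tfrac12+Lk^{-s}\big)^{n+1}+e^{-n}.
$$

This quantity does not depend on $w$. Since $k\ge\sqrt{n+1}$,

$$
\delta_n=2^{-n}\exp O\big(n^{1-s/2}+\sqrt n\log(n+1)\big)=2^{-n+o(n)}.
$$

**Theorem 4.** Let Assumption 1 hold and fix $0<\gamma<s/(2s+1)$. There is a sequence $\kappa_n=2^{o(n)}$, depending only on $s,L,B,\gamma$, such that for all $n,w,T\ge1$, UADE with $Q=\log_2T/(2s+1)$ satisfies

$$
\operatorname{Reg}_T\le\delta_n+\kappa_n^{\,w}\,T^{-\gamma}.
$$

*Proof.* Take $\tau=s-\gamma(2s+1)$. Then $2^{-(s-\tau)Q}$ and $T^{-1/2}2^{(1/2+\tau)Q}$ both equal $T^{-\gamma}$. Theorem 1 and Lemma 3 give

$$
\operatorname{Reg}_T\le\delta_n+C_n\Gamma\big(\Lambda+\sqrt{2w}\,\Lambda^{w/2+1}\big)T^{-\gamma}.
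$$

We have $\log\Gamma\le(nw+1)Lk^{-\tau}/(1-2^{-\tau})=O(wn^{1-\tau/2})$ and $\log\Lambda=o(n)$. So the logarithm of the coefficient of $T^{-\gamma}$ is at most $w\cdot o(n)$, uniformly in $w$. ∎

To remove the dependence on $w$, $T$ and $s$, let the stream start at time $1$, and output the uniform density at that time. For $i\ge1$, restart UADE on the epoch $2^i\le t<2^{i+1}$ with $w_i=\lceil\sqrt i\,\rceil$ and $Q_i=i/2$. This version needs no knowledge of $s$ or $L$.

**Corollary 5.** Under Assumption 1, the restarted estimator has the following properties.

(a) For every $w$, its regret against window rules of length $w$, counted from time $w$, satisfies $\limsup_{T\to\infty}\operatorname{Reg}_T\le\delta_n$.

(b) Let $(p_t)$ be any stationary random sequence in $\mathcal F$, and let $h_t^{\rm Bayes}=\mathbb E[p_t\mid\mathbf x^{(1)},\dots,\mathbf x^{(t)}]$. Then

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\ell(\hat h_t,p_t)-\ell(h_t^{\rm Bayes},p_t)\big]\le\delta_n=2^{-n+o(n)}.
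$$

*Proof.* Hold $n$ fixed and take $\tau=s/4$. Once $w_i\ge w$, a rule of length $w$ is also a rule of length $w_i$. By Theorem 1 and Lemma 3, the total regret over the first $T'\le2^i$ steps of epoch $i$ is then at most $T'\delta_n+2^i\epsilon_i$, where

$$
\epsilon_i=e^{O(\sqrt i)}\big(2^{-(s-\tau)i/2}+2^{-(1/2-\tau)i/2}\big)\to0.
$$

The earlier epochs contribute a bounded amount, because the loss of UADE is bounded. Since $\sum_{i\le\log_2T}2^i\epsilon_i=o(T)$, part (a) follows.

For (b), let $\rho_t=\mathbb E\,\ell(h_t^{\rm Bayes},p_t)$. By stationarity, $\mathbb E[p_t\mid Z_t]$ is a fixed window rule whose risk is $\rho_w$ at every $t\ge w$. By (1), $\rho_t\le\rho_w$ for $t\ge w$, so $\rho_t$ decreases to a limit $\rho_\infty$.

Part (a) is uniform over sequences, so we may average it over the law of $(p_t)$. The long-run average risk of UADE is thus at most $\rho_w+\delta_n$. Let $w\to\infty$, and note that $T^{-1}\sum_{t\le T}\rho_t\to\rho_\infty$. ∎

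Corollary 5 answers Problem 2. It requires no Markov, mixing or ergodic property.

**Remark 1.** For fixed $w$, the long-run regret $2^{-n+o(n)}$ is attainable on every $L^1$-compact class of densities bounded by $B$. Indeed, the functions $\mathbb Ev_{t,\mathbf j}$ are orthogonal in $L^2$. Their squared norms are at most a constant, depending on $n$ and $w$, times the product of $\|D_jp\|_2^2$ over the fine slots. Moreover, $\|p-H_jp\|_2^2\le B\|p-H_jp\|_1\to0$ uniformly on the class. So the terms omitted from (9) vanish uniformly as $Q\to\infty$. Replace $Lk^{-s}$ by $\sup_p\|p-H_Jp\|_1$ in Lemma 3, and let $T\to\infty$ and then $Q\to\infty$.

## 4 Evaluation

We evaluate UADE analytically on synthetic streams. Let $\vartheta(x)$ be $2\pi$ times the first coordinate of $x$. Every density $1+\varepsilon\cos(\vartheta(x)-\varphi)$ with $|\varepsilon|\le1$ belongs to $\mathcal F$.

### 4.1 Algorithm Design Evaluation

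A cosine with a random phase already shows that the base $2$ cannot be improved. The proof uses the standard method of two priors with matching moments.

**Theorem 6.** For all $n,w,T\ge1$, every estimator satisfies

$$
\operatorname{Reg}_T\ \ge\ \max\Big\{\frac{2^{-n}}{37\,(n+1)^{2\sqrt n}},\ \ \frac1{40\,n(T+w)}\Big\}.
$$

Moreover, there are two i.i.d. evolutions, depending only on $n$, such that under at least one of them the average excess risk over the Bayes filter is at least the first term.

*Proof.* Let $p_t(x)=1+\cos(\vartheta(x)-\varphi_t)$ with independent phases. Under model $+$, the phase is uniform on the $n+1$ solutions of $e^{\mathrm i(n+1)\varphi}=1$. Under model $-$, it is uniform on the solutions of $e^{\mathrm i(n+1)\varphi}=-1$.

For a batch $\mathbf x=(x_1,\dots,x_n)$, write $\vartheta_i=\vartheta(x_i)$. Its likelihood is a trigonometric polynomial of degree $n$ in $\varphi$, so either average extracts the constant term. The batch density in both models is therefore

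$$
M(\mathbf x)=\frac1{2\pi}\int_0^{2\pi}\prod_{i=1}^n\big(1+\cos(\vartheta_i-\varphi)\big)\,d\varphi>0.
$$

The entire stream has the same law in the two models.

With an additional point $y$, the frequencies $\pm(n+1)$ also survive the average. They contribute $\pm2^{-n}\cos(\vartheta(y)+\sum_i\vartheta_i)$, according to the model. So the posterior means $g_\pm(\mathbf x)$ of the density satisfy

$$
g_+(\mathbf x)(y)-g_-(\mathbf x)(y)=\frac{2^{1-n}\cos\big(\vartheta(y)+\sum_i\vartheta_i\big)}{M(\mathbf x)},\qquad
\|g_+(\mathbf x)-g_-(\mathbf x)\|_1=\frac{2^{2-n}}{\pi M(\mathbf x)}.
$$

By independence over time, $g_\pm(\mathbf x^{(t)})$ is both a window rule and the Bayes filter. By (1), the excess risk at time $t$ in model $\pm$ is $\mathbb E\,\ell(\hat h_t,g_\pm(\mathbf x^{(t)}))$. By (2), the average of the two excess risks is at least

$$
\frac18\,\mathbb E\|g_+-g_-\|_1^2=\frac2{\pi^2}\,4^{-n}\int\frac{d\mathbf x}{M(\mathbf x)}.\tag{10}
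$$

It remains to show that the last integral is nearly as large as $2^n$. Put $F(\zeta)=\prod_i(\zeta+e^{\mathrm i\vartheta_i})$. The likelihood equals $2^{-n}|F(e^{\mathrm i\varphi})|^2$. With $\varrho=1+1/n$, the maximum principle gives

$$
M(\mathbf x)\le2^{-n}\max_{|\zeta|=\varrho}|F(\zeta)|^2.
$$

On $|\zeta|=\varrho$, the series for the logarithm yields

$$
\log|F(\zeta)|\le n\log\varrho+\sum_{l\ge1}\frac1{l\varrho^l}\Big|\sum_{i=1}^ne^{\mathrm il\vartheta_i}\Big|.
$$

For uniformly distributed $\mathbf x$, each modulus on the right has mean at most $\sqrt n$. Also $n\log\varrho\le1$ and $\sum_l1/(l\varrho^l)=\log(n+1)$. Hence

$$
\int\log M(\mathbf x)\,d\mathbf x\le-n\log2+2+2\sqrt n\log(n+1).
$$

Jensen's inequality gives $\int M^{-1}\ge2^ne^{-2}(n+1)^{-2\sqrt n}$. Substitute this in (10), use $2/(\pi^2e^2)>1/37$, and average over $t$. A worst case is at least an average, so the first bound and the final assertion follow.

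For the second bound, take the two constant sequences $p_\pm=1\pm\varepsilon\cos\vartheta$ with $\varepsilon^2=1/(n(T+w))$. A constant rule has zero loss on each. We have $\int\sqrt{p_+p_-}\ge1-\varepsilon^2/2$, so the two laws of the stream have Hellinger affinity at least $1/2$. The integral of their minimum is then at least $1/8$. By (2), their average risk is at least

$$
\frac12\cdot\frac18\cdot\frac14\Big(\frac{4\varepsilon}\pi\Big)^2\ge\frac{\varepsilon^2}{40}.\qquad∎
$$

Theorems 4 and 6 answer Problem 1: on a long stream, the minimax regret is $2^{-n+o(n)}$. For fixed $w$, reaching this level requires $T\ge2^{n-o(n)}$, and $T\ge2^{n/\gamma}$ suffices.

**Remark 2.** Some restriction on the densities is necessary, as Shamir's secret sharing scheme [18] shows. Cut $\mathcal X$ into $q^2$ equal cells indexed by $\mathbb F_q^2$. Let $p_t$ be uniform on the graph of a fresh random function on $\mathbb F_q$. In one model this function is a uniformly random polynomial of degree less than $n$. In the other it is a uniformly random function. The two streams have the same law. As $q\to\infty$, a batch identifies $p_t$ with probability tending to one in the first model, while the posterior mean in the second is nearly uniform. By (2), the regret is at least $\frac12-o(1)$.

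### 4.2 Comparison with Linear Window Estimators

Call an estimator *linear* if it is a sum of terms $K_{t',i}(x_i^{(t')},\cdot)$, one per observed point, with nonrandom square-integrable kernels that may depend on $t$. This includes sliding window kernel estimators with any preset window, weights and bandwidths, even ones tuned to the law of the dynamics.

**Proposition 7.** Let $p_t=1+\xi_t\chi$, where $\chi=\cos\vartheta$ and the $\xi_t$ are independent fair signs. At every time, every linear estimator has expected ISE at least $1/(2n+2)$. The long-run average expected ISE of restarted UADE is at most $\frac12(2/\pi)^n+\delta_n$.

*Proof.* By Bessel's inequality,

$$
\|\hat h_t-p_t\|_2^2\ge\tfrac12\big(2\langle\hat h_t,\chi\rangle-\xi_t\big)^2.
$$

For a linear estimator, $2\langle\hat h_t,\chi\rangle$ is a sum of functions of single data points. Within the current batch, $\mathbb E[\xi_t\mid x_i]=\chi(x_i)$ and $\mathbb E[\chi(x_l)\mid x_i]=\chi(x_i)/2$ for $l\ne i$. Hence the residual

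$$
Y=\xi_t-\frac2{n+1}\sum_{i=1}^n\chi(x_i)
$$

has conditional mean zero given any single data point, current or past. It is therefore orthogonal to all such sums. Their mean squared error for $\xi_t$ is thus at least $\mathbb EY^2=\mathbb E[Y\xi_t]=1/(n+1)$.

Let $P_\pm=(1\pm\chi)^{\otimes n}$. The Bayes filter has risk

$$
\frac12\,\mathbb E\operatorname{Var}(\xi_t\mid\mathbf x^{(t)})=\int\frac{P_+P_-}{P_++P_-}\le\frac12\int\sqrt{P_+P_-}=\frac12\Big(\frac2\pi\Big)^n.
$$

Now apply Corollary 5(b). ∎

This answers Problem 3. Learning from the stream how to use the window can reduce the error from polynomial to exponential in the batch size.

## 5 Conclusion

We showed that a drifting density can be tracked almost as accurately without a model of its dynamics as with one. In the worst case, the long-run price is $2^{-n+o(n)}$ for batches of size $n$, under both integrated squared error and test log-likelihood, in every dimension.

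The result is statistical, and UADE is not a real-time algorithm. It must either store the functions $u_t$ in a large table or replay recursion (3) at each new window. The subexponential factors are also too large for the upper bounds to be informative at the batch sizes of $5$ to $20$ used in [1].

Two mathematical questions remain open. One is the best exponent of $T$ in Theorem 4. The other is whether Corollary 5(b) holds, with some exponential rate, for densities that are only assumed to be bounded.
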